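\documentclass[12pt]{article}
\usepackage{amsmath,latexsym}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\def\M{{\mathcal M}}
\def\ve{\varepsilon}

\begin{document}

\title{\Large \bf Isomap with Noisy Data: The Critical Neighborhood Size\\ and Root-$n$ Inference on Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Isomap estimates geodesic distances on an unknown manifold by shortest path distances on a neighborhood graph. For data that lie only near the manifold, such as the estimated latent positions of a random dot product graph (RDPG), existing theory gives consistency when the neighborhoods are much larger than the noise. We determine the actual error. For a dense RDPG with $n$ vertices on a manifold of dimension $d\le2$ in $\Re^k$, the length of a curved geodesic is estimated at rate $n^{-1/2}$ if and only if the neighborhood radius has order $n^{-(k+5-2d)/(4k)}$. With smaller neighborhoods, paths zigzag. With larger ones, they follow the tail of the noise on the inside of every bend, creating a bias that we compute exactly. A fixed linear combination of two shortest path distances cancels this bias and is asymptotically equivalent to an oracle estimator that knows the manifold. The same theory holds in every dimension for Gaussian noise that is polynomially small but exceeds the sample spacing. For curves, we also obtain the local power of the Isomap tests of Trosset, Gao, Tang and Priebe when all vertices are embedded. With shrinking neighborhoods these tests match their oracle. With large neighborhoods they can beat it, even in the limit, which provides a mechanism for an unexplained finding of those authors.
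\end{abstract}

\tableofcontents

\section{Introduction}
\label{intro}

Suppose that the latent positions of a random dot product graph lie on an unknown curve. Trosset, Gao, Tang and Priebe \cite{TGTP} proposed learning the curve by applying Isomap \cite{isomap} to the estimated latent positions, then testing hypotheses in the learnt representation. They showed that the limiting power equals that of an oracle who knows the curve. Trosset and Priebe \cite{TP26} recently extended this conclusion to manifolds of higher dimension and to general decision problems; see \cite{AATPP} for regression.

These are consistency results, and the estimation error disappears from the limits that they compare. The oracle, however, locates each vertex to within order $n^{-1/2}$. We ask whether Isomap competes with the oracle at that scale. The answer depends on the radius $\lambda$ of the neighborhood graph, whose choice was left open in \cite{TGTP}.

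The underlying problem predates the application to networks. The original convergence analysis of Isomap \cite{BSLT} deferred the case of noisy data, and sensitivity to noise was an early criticism of the method \cite{BS}. Rates of convergence are available for points that lie on the manifold \cite{AB,ACL,ACC}. The analyses in \cite{TGTP,TP26} treat noise as a worst-case perturbation and require it to be negligible relative to $\lambda$. We know of no earlier sharp rate or limit law for these shortest path distances in the presence of noise.

For a $d$-dimensional manifold in $\Re^k$ and noise of size $\sigma$, we identify the critical radius
\begin{equation}
\lambda_*=\left(\sigma^{(k+1)/2-d}/n\right)^{1/k}.
\label{eq:crit}
\end{equation}
It depends on the ambient dimension, and it may be smaller than the noise. Well below $\lambda_*$, shortest paths are too long by order $\sigma(\lambda_*/\lambda)^{2k/(k-1)}$. Well above $\lambda_*$, and nearly up to $\sqrt\sigma$, they satisfy
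\[
\mbox{graph distance}=\mbox{oracle distance}-\sigma B\sqrt{2k\log(\lambda/\lambda_*)}+o_P(\sigma),
\]
where $B$ is the total curvature of the geodesic, weighted by the noise covariance. Thus, for a curved geodesic, Isomap attains the oracle's rate precisely when $\lambda$ has order $\lambda_*$. Extrapolating from two radii recovers the oracle's limit law as well, without estimating the manifold, its curvature, or the noise covariance.

Our lower bounds use path counting, a standard device in first passage percolation \cite{Kesten,HN}. The effect of lateral detours on hop counts in planar random geometric graphs was studied in \cite{DMPP}. The additional feature here is that a path chooses how far into the tail of the noise to travel, trading a shorter route against a sparser supply of vertices.

Section~\ref{rdpg} specifies the models. Section~\ref{paths} proves the main result, Theorem~\ref{thm:main}. Section~\ref{embed} analyzes the embedding step for curves. Section~\ref{power} derives local power functions and revisits the simulation in \cite{TGTP}, in which the learnt test outperformed the oracle. Section~\ref{discuss} describes what remains open.

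\section{Random Dot Product Graphs}
\label{rdpg}

Throughout, $\M\subset\Re^k$ is a smooth, compact, connected submanifold of dimension $1\le d<k$ that either has no boundary or is an arc. Geodesic distance is denoted by $d_M$. There are $n$ latent positions $x_i\in\M$. A fixed number of them, those of the {\em vertices of interest}, are nonrandom. The remaining {\em auxiliary}\/ positions are drawn independently from a density $\nu$ on $\M$ that is bounded above and away from zero.

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences. We write $a\asymp b$ if $c\le a/b\le C$. An event holds {\em with high probability}\/ if its probability tends to one.

\begin{defn}[RDPG model]
Suppose that $d\le2$ and that $x^\top x'\in[0,1]$ for all $x,x'\in\M$. For $X\sim\nu$, suppose that $G=EXX^\top$ is invertible and that
\[
\Sigma(x)=G^{-1}E\left[x^\top X\,(1-x^\top X)\,XX^\top\right]G^{-1}
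\]
is positive definite for every $x\in\M$. Given the latent positions, the entries $A_{ij}$, $i<j$, of a symmetric hollow matrix $A$ are independent Bernoulli$(x_i^\top x_j)$ variables. The adjacency spectral embedding $\hat X_1,\ldots,\hat X_n$ consists of the rows of $U\Lambda^{1/2}$, where $\Lambda$ holds the positive parts of the $k$ largest eigenvalues of $A$ and $U$ holds the corresponding eigenvectors. Set $\sigma=n^{-1/2}$.
\end{defn}

We require the following known linearization, which refines the central limit theorem in \cite{CLT}.

\begin{theorem}[\cite{CTP,Xie}]
In the RDPG model there are orthogonal matrices $W_n$ such that, with high probability,
\[
\max_i\Big\|W_n\hat X_i-x_i-\Big(\sum_jx_jx_j^\top\Big)^{-1}\sum_{j\ne i}(A_{ij}-x_i^\top x_j)x_j\Big\|\le\frac{\log^Cn}{n}.
\]
\label{thm:lin}
\end{theorem}

Write $\hat x_i=W_n\hat X_i$; the rotation does not affect distances. By Hoeffding's inequality, Theorem~\ref{thm:lin} implies that, with high probability,
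\begin{equation}
\max_i\|\hat x_i-\tilde x_i\|\le\frac{\log^Cn}{n},\quad\mbox{where}\quad
\tilde x_i=x_i+\frac1nG^{-1}\sum_{j\ne i}(A_{ij}-x_i^\top x_j)x_j.
\label{eq:lin}
\end{equation}
Our analysis of shortest paths also covers the usual model of noisy manifold data.

\begin{defn}[Gaussian model]
Let $\Sigma(x)$ be smooth and positive definite on $\M$, and let $n^{-1/d}\le\sigma\le n^{-c_0}$ for some $c_0>0$. Given the latent positions, the $\hat x_i$ are independent with distributions $N(x_i,\sigma^2\Sigma(x_i))$.
\end{defn}

In both models $n\sigma^d\ge1$, and the errors $(\hat x_i-x_i)/\sigma$ of the vertices of interest are asymptotically independent $N(0,\Sigma(x_i))$ vectors. Moreover, if $C_0$ is a large enough constant, then with high probability
\begin{equation}
\max_i\|\hat x_i-x_i\|\le\delta:=C_0\sigma\sqrt{\log n}.
\label{eq:sup}
\end{equation}
We work on this event from now on.

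\subparagraph{Example 1}
The example in \cite{TGTP} is the Hardy-Weinberg curve $\psi(u)=(u^2,2u(1-u),(1-u)^2)$, with $u$ uniform on $[0,1]$. It satisfies the assumptions of the RDPG model with $d=1$ and $k=3$, so that $\lambda_*=n^{-1/2}$.
\hfill$\Box$

\section{Shortest Path Analysis}
\label{paths}

Join vertices $i$ and $j$ by an edge of length $\|\hat x_i-\hat x_j\|$ whenever that length is at most $\lambda=\lambda_n$. Let $d_\lambda(i,j)$ denote shortest path distance, which is infinite if there is no path.

In this section there are two vertices of interest, with fixed positions $x_1\ne x_2$. If $\M$ is an arc, we assume that they are interior points. Otherwise we assume that $x_2$ is not in the cut locus of $x_1$, which is true of almost every pair. Write $d_\lambda=d_\lambda(1,2)$ and $L=d_M(x_1,x_2)$. Let $\gamma:[0,L]\to\M$ be the unique shortest unit-speed geodesic from $x_1$ to $x_2$, and set
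\begin{align*}
B&=\int_0^L\left[\ddot\gamma(t)^\top\Sigma(\gamma(t))\,\ddot\gamma(t)\right]^{1/2}dt,\\
V&=\dot\gamma(0)^\top\Sigma(x_1)\dot\gamma(0)+\dot\gamma(L)^\top\Sigma(x_2)\dot\gamma(L).
\end{align*}
Notice that $B>0$ unless $\gamma$ is a straight segment in $\Re^k$.

Let $\pi$ denote nearest point projection onto $\M$; an arc is first extended smoothly past its ends. The oracle's estimate of $L$ is
\[
d_{\rm or}=d_M(\pi\hat x_1,\pi\hat x_2).
\]

\subsection{Manifold Structure}

The geodesic $\gamma$ remains minimizing when extended slightly in both directions. Polar coordinates centered on the backward extension place it in a smooth family of unit-speed geodesics $\gamma_w(t)$, $w\in\Re^{d-1}$, with $\gamma_0=\gamma$ and $\partial_w\gamma_w\perp\dot\gamma_w$. Let the columns of $F(t,w)$ be a smooth orthonormal basis of the normal space of $\M$, transported so that the columns of $\partial_tF$ are tangent to $\M$. Then
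\[
\Phi(t,w,y)=\gamma_w(t)+F(t,w)y,\qquad y\in\Re^{k-d},
\]
maps a small closed box around $[0,L]\times\{0\}$ diffeomorphically onto a neighborhood of $\gamma$ in $\Re^k$, which we call the {\em patch}. We call $v=(w,y)\in\Re^{k-1}$ the {\em transverse coordinate}. Every vertex in the patch has $\|y\|\le\delta$.

The acceleration of a geodesic is normal to $\M$. Define
\[
\kappa=F^\top\ddot\gamma_w,\qquad \Sigma_\perp=F^\top\Sigma(\gamma_w)F,\qquad
b=(\kappa^\top\Sigma_\perp\kappa)^{1/2},\qquad Q=\sigma^{-2}y^\top\Sigma_\perp^{-1}y .
\]
Then $b$ is Lipschitz, $B=\int_0^Lb(t,0)\,dt$, and $\kappa^\top y\le\sigma b\sqrt Q$.

Let $\hat L$ be the $t$-coordinate of $\hat x_2$ minus that of $\hat x_1$. The gradient of $t$ along $\gamma$ is $\dot\gamma$, and $d_M$ is smooth near $(x_1,x_2)$. Hence both $\hat L$ and $d_{\rm or}$ equal
$L+\dot\gamma(L)^\top(\hat x_2-x_2)-\dot\gamma(0)^\top(\hat x_1-x_1)+O(\delta^2)$, and
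\begin{equation}
\hat L=d_{\rm or}+o_P(\sigma),\qquad (d_{\rm or}-L)/\sigma\Rightarrow N(0,V).
\label{eq:oracle}
\end{equation}

\begin{lemma}
Let $\lambda\to0$ and $\eta=\delta+\lambda^2$. Consider two points of the patch with $\|y\|\le\delta$ whose coordinates $(t,v)$ differ by $(h,\Delta)$, where $|h|,\|\Delta\|=O(\lambda)$. Set $a=\kappa^\top y+\|\kappa\|^2h^2/24$, with $\kappa$ and $y$ evaluated at the coordinate midpoint. For large $n$, the Euclidean distance $D$ between the points satisfies
\[
|h|(1-a-C\eta^2)+c\frac{\|\Delta\|^2}{\lambda}\le D\le|h|(1-a+C\eta^2)+C\frac{\|\Delta\|^2}{|h|}.
\]
\label{lm:chord}
\end{lemma}

\subparagraph{Proof}
With $z=(h,\Delta)$, Taylor expansion at the midpoint gives
\[
D^2=\|\Phi'z\|^2+\tfrac1{12}\langle\Phi'z,\Phi'''[z,z,z]\rangle+O(\|z\|^6).
\]
By construction, $\|\partial_t\Phi\|^2=1-2\kappa^\top y+O(\delta^2)$ and $\langle\partial_t\Phi,\partial_v\Phi\rangle=O(\delta)$. Also $\langle\partial_t\gamma_w,\partial_t^3\gamma_w\rangle=-\|\kappa\|^2$. Therefore
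\[
D^2=h^2(1-a)^2+\|(\partial_v\Phi)\Delta\|^2+O\left(\eta^2h^2+\eta|h|\,\|\Delta\|+\|\Delta\|^4\right).
\]
The second term has exact order $\|\Delta\|^2$. Bound the cross term by a small multiple of $\|\Delta\|^2$ plus $C\eta^2h^2$, then take square roots.
\hfill$\Box$

\begin{lemma}
Let $\lambda\to0$. Paths from vertex $1$ to vertex $2$ of length at most $L+o(1)$ eventually lie in the patch, and $\max\|w\|\to0$ along them. If such a path has $\sum|h|\le L+\beta$ and $\max\|w\|\le\beta$, where the sum is over its edges and $\beta\le1$, then for every fixed Lipschitz function $\phi$,
\begin{equation}
\sum|h|\,\phi(t,w)=\int_0^L\phi(t,0)\,dt+O(\beta+\lambda+\delta).
\label{eq:riemann}
\end{equation}
\label{lm:local}
\end{lemma}

\subparagraph{Proof}
The edges lie within $\lambda+\delta$ of $\M$, where the derivative of $\pi$ has norm $1+o(1)$. The projected paths therefore have length at most $L+o(1)$, and their endpoints tend to $x_1$ and $x_2$. By the Arzel\`a-Ascoli theorem and the uniqueness of $\gamma$, they converge uniformly to $\gamma$. For (\ref{eq:riemann}), note that $\sum(|h|-h)\le\beta+O(\delta)$ and that $\sum h\,\phi(t,0)$ differs from the integral by $O(\lambda+\delta)$.
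\hfill$\Box$

\subsection{Probability Structure}

With $\lambda_*$ as in (\ref{eq:crit}) and $\log_+=\max(\log,0)$, define
\[
\ve=\sigma\left(\frac{\lambda_*}{\lambda}\right)^{\frac{2k}{k-1}},\qquad
\bar\ve=\max(\ve,\sigma),\qquad
\omega=\lambda\sqrt{\bar\ve},\qquad
R=\sqrt{2k\log_+\frac{\lambda}{\lambda_*}}.
\]
Here $\omega$ is the transverse displacement that lengthens a step of size $\lambda$ by a fraction of order $\bar\ve$. Until Section~\ref{limits} we assume that
\begin{equation}
\lambda\le\sqrt\sigma/\log^4n\qquad\mbox{and}\qquad\ve\le n^{-c_0}\ \mbox{ for some }c_0>0.
\label{eq:range}
\end{equation}
This range contains $\lambda_*$, because $(\lambda_*/\sqrt\sigma)^k=\sqrt\sigma/(n\sigma^d)\le\sqrt\sigma$. Direct substitution gives
\begin{equation}
n\lambda\omega^{k-1}\sigma^{d-k}=e^{R^2/2},\qquad
\lambda_*\sqrt\sigma\le\omega\le\sigma/\log^4n,\qquad
\omega\le\lambda n^{-c}.
\label{eq:scales}
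\end{equation}
For the middle assertion when $\lambda<\lambda_*$, use $\omega^k=\sigma^k\sqrt\ve/(n\sigma^d)$. As $R^2=O(\log n)$, we may take $C_0$ so large that $Q\le R^2+\log\log n$ entails $\|y\|\le\delta$.

A {\em cell of width $u$}\/ is the image under $\Phi$ of a box with $t$-side in $[\lambda/10,\lambda]$ and transverse sides $u\omega$, on which $\|y\|\le2\delta$. We only use widths $1/\log n\le u\le\log^2n$. By (\ref{eq:scales}), $Q$ varies by $o(1)$ over a cell $J$. Evaluating $Q$ at its center, set
\[
\mu(J)=u^{k-1}e^{(R^2-Q)/2}.
\]

Let $P_x=N(x,\sigma^2\Sigma(x))$ and $\bar P=\int P_x\,\nu(dx)$. For $\|y\|\le3\delta$, the density of $\bar P$ at $\Phi(t,w,y)$ has exact order $\sigma^{d-k}e^{-Q/2}$. Indeed, if $C_1$ is large, then latent points farther than $C_1\delta$ contribute less than any prescribed power of $n$. For the other points, replacing $\M$ by its tangent plane at $\gamma_w(t)$ and $\Sigma$ by its value there changes the Gaussian exponent by $O(\delta^3/\sigma^2)=o(1)$. Integration over the tangent plane leaves the marginal density of the normal component. Thus, by (\ref{eq:scales}),
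\begin{equation}
n\bar P(J)\asymp\mu(J).
\label{eq:mass}
\end{equation}
The same is true if the sides of $J$ are doubled or halved.

In the RDPG model the $\hat x_i$ are dependent, and cells are much narrower than the noise. The next lemma shows that cells are nevertheless occupied as though the $\hat x_i$ were a sample from $\bar P$.

\begin{lemma}
There are events $E_n$, which hold with high probability, with the following properties.
\begin{enumerate}
\item[(a)] For any cells $J_1,\ldots,J_m$ with $m\le\log^2n$, the probability that $E_n$ occurs and that there are distinct auxiliary vertices with $\hat x_{i_l}\in J_l$ for all $l$ is at most $\prod_lC\mu(J_l)$.
\item[(b)] For any cell $J$, the probability that $E_n$ occurs and that $J$ contains no auxiliary vertex is at most $Ce^{-c\mu(J)}+e^{-n^c}$.
\end{enumerate}
\label{lm:cells}
\end{lemma}

\subparagraph{Proof}
In the Gaussian model both assertions follow from independence and (\ref{eq:mass}). For the RDPG model we use Zaitsev's theorem \cite{Zaitsev}. If $S$ is a sum of independent centered vectors in $\Re^k$ of norm at most $\beta$, and $Y$ is centered Gaussian with the same covariance, then
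\[
P(S\in J)\le P(Y\in J^{r})+C_ke^{-r/(C_k\beta)}
\]
for every Borel set $J$ and every $r>0$, and likewise with $S$ and $Y$ interchanged. Here $J^r$ is the $r$-neighborhood of $J$. We write $J^{-r}$ for the set of points whose $r$-neighborhoods lie in $J$.

Take $r=n^{-9/10}$. Because $\lambda_*\sqrt\sigma\ge n^{-7/8}$, every side of a cell is much longer than $r$. Let $E_n'$ be the event that the empirical moments of the latent positions, up to order four, are within $n^{-1/3}$ of the moments of $\nu$. Let $E_n$ be the intersection of $E_n'$, (\ref{eq:sup}), and $\{\max_i\|\hat x_i-\tilde x_i\|\le r\}$.

Let $I$ be a set of at most $n^{7/8}$ vertices, determined by the latent positions. For $i\in I$, write $\tilde x_i=x_i+\theta_i+S_i$, where $\theta_i$ collects the terms of (\ref{eq:lin}) with $j\in I$. Condition on all latent positions and on the entries of $A$ within $I$. The $S_i$ are then independent, because they involve disjoint entries of $A$. Their summands have norm $O(1/n)$, and on $E_n'$ their covariance matrices are $\sigma^2[\Sigma(x_i)+O(n^{-1/8})]$.

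Suppose also that $\|\theta_i\|\le\sigma n^{-1/20}$. Within distance $O(\delta)$ of $x_i$, the Gaussian density with the conditional mean and covariance of $\tilde x_i$ then lies within a factor of $2$ of the density of $P_{x_i}$. The error term in Zaitsev's theorem is at most $e^{-n^c}$.

For (a), fix $I=\{i_1,\ldots,i_m\}$. Then $\|\theta_i\|\le Cm/n$ always. On $E_n$, the event $\hat x_i\in J$ entails $\tilde x_i\in J^r$ and $\|\tilde x_i-x_i\|\le2\delta$. On $E_n'$, the latter event has conditional probability at most $2P_{x_i}(J^{2r})+e^{-n^c}$. Multiply these bounds, integrate over the independent $x_{i_l}$, and sum over at most $n^m$ choices of indices. Now apply (\ref{eq:mass}); the additive terms are absorbed because $\mu(J)\ge n^{-C}$.

For (b), let $I$ comprise the auxiliary vertices whose latent positions lie within $C_1\delta$ of $J$. This region has diameter at most $n^{-1/4}$. By Hoeffding's inequality, $|I|\le n^{7/8}$ and $\max_{i\in I}\|\theta_i\|\le\sigma n^{-1/20}$, except with probability $e^{-n^c}$. Set $f(x)=P_x(J^{-2r})$ for $x$ in the region and $f(x)=0$ otherwise. The conditional probability that $\tilde x_i\in J^{-r}$ is at least $f(x_i)/2-e^{-n^c}$, and on $E_n$ this event places $\hat x_i$ in $J$. The probability in (b) is therefore at most
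\[
2E\exp\Big(-\frac12\sum_if(x_i)\Big)+e^{-n^c}\le2\exp\left(-cnEf(X)\right)+e^{-n^c},
\]
where the sum is over auxiliary vertices and we have used $0\le f\le1$. The derivation of (\ref{eq:mass}) shows that $nEf(X)\ge c\mu(J)$.
\hfill$\Box$

\subsection{Graph Structure}

A cell of width $1$ is typically occupied when $Q$ is well below $R^2$ and empty when $Q$ is well above $R^2$. We first construct a path that runs along the edge of the occupied region, on the side toward which the geodesic bends.

\begin{lemma}
Fix $\theta\ge0$ with $\theta\le R^2$ for large $n$. With high probability,
\[
d_\lambda\le\hat L-\sigma B\sqrt{R^2-\theta}+U+o(\bar\ve),
\]
where $U\ge0$, $EU\le C\bar\ve\,[e^{-\theta/(k-1)}+o(1)]$, and $C$ does not depend on $\theta$.
\label{lm:upper}
\end{lemma}

\subparagraph{Proof}
Define a target curve $v^*(t)=(0,y^*(t))$ by
\[
y^*=\sigma\sqrt{R^2-\theta}\;\frac{\Sigma_\perp\kappa}{(b^2+\log^{-2}n)^{1/2}}.
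\]
Along it, $Q\le R^2-\theta$, $\|\dot y^*\|\le C\delta\log n$, and $\kappa^\top y^*\ge\sigma\sqrt{R^2-\theta}\,(b-1/\log n)$.

Let $t_j$ run through the multiples of $\lambda/3$ in $[\sqrt\sigma,L-\sqrt\sigma]$. Among the auxiliary vertices in the patch with $t\in[t_j,t_j+\lambda/10]$, select one whose transverse coordinate is nearest to $v^*(t_j)$. Let $r_j$ be this distance. By Lemma~\ref{lm:cells}(b),
\[
P(E_n,\ r_j>Cu\omega)\le C\exp\left(-ce^{\theta/2}u^{k-1}\right)+e^{-n^c}
\]
for $1/\log n\le u\le\log^2n$. Hence, with high probability, $E_n$ occurs and every $r_j\le C\omega\log^2n=o(\lambda)$. The expectation of $r_j^2$ restricted to this event is at most $C\omega^2[e^{-\theta/(k-1)}+o(1)]$.

Consecutive selected vertices have $7\lambda/30\le h\le13\lambda/30$ and $\|\Delta\|\le r_j+r_{j+1}+C\lambda\delta\log n$, so they are adjacent. Sum the upper bound of Lemma~\ref{lm:chord} over these edges. We have $\eta^2=o(\sigma)$ and
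\[
\sum h\,\kappa^\top y=\int_0^L\kappa^\top y^*\,dt+O\left(\omega\log^2n+\lambda\delta\log n+\delta\sqrt\sigma\right)
\ge\sigma B\sqrt{R^2-\theta}-o(\sigma).
\]
The transverse terms total at most $U+o(\sigma)$, where $U=C\sum r_j^2/\lambda$ on the above event and $U=0$ otherwise. Because there are $O(1/\lambda)$ edges and $\omega^2/\lambda^2=\bar\ve$, the bound on $EU$ follows.

It remains to attach the endpoints. Tile the patch by boxes with $t$-side $\lambda/10$ and transverse sides $\omega\log^2n$. Any tile that meets $\{Q\le R^2+\log\log n\}$ is a cell with $\mu\ge c\log^{3/2}n$. There are polynomially many tiles, so with high probability all of these cells are occupied.

Vertex $1$ has $Q=O_P(1)$. Since $Q$ is convex in $y$, the coordinate segment from vertex $1$ to the first selected vertex lies in $\{Q\le R^2+\log\log n\}$ with high probability. Its $t$-extent has order $\sqrt\sigma$ and its slope is $O(\delta/\sqrt\sigma)$. Divide it into steps with $t$-extent between $\lambda/3$ and $\lambda/2$, and replace each interior division point by a vertex in the same tile. By Lemma~\ref{lm:chord}, the result is a path whose length exceeds its $t$-extent by at most
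\[
C\sqrt\sigma\left(\delta+\delta^2/\sigma+\bar\ve\log^4n\right)=o(\bar\ve).
\]
Attach vertex $2$ in the same way. The $t$-extents of the three pieces sum to $\hat L$.
\hfill$\Box$

\bigskip

Next we show that a path that goes farther into the tail must zigzag. Set $m=\lceil\log n\rceil$.

\begin{lemma}
With high probability, every path of $m$ edges through distinct auxiliary vertices in the patch, whose first vertex has $Q\ge R^2$, satisfies
\[
\sum\|\Delta\|^2\ge cm\omega^2\min\left\{e^{(Q-R^2)/(k-1)},\ \log n\right\}.
\]
\label{lm:chain}
\end{lemma}

\subparagraph{Proof}
For integers $0\le j\le C\log n$ and a small constant $c_1$, set
\[
u_j=c_1\min\left\{e^{j/(2k-2)},\sqrt{\log n}\right\}.
\]
Tile the patch by boxes with $t$-side $\lambda$ and transverse sides $u_j\omega$. Consider a path whose first vertex has $Q-R^2\in[j,j+1)$ and for which $\sum\|\Delta\|^2\le mu_j^2\omega^2$. Then $\sum\|\Delta\|\le mu_j\omega$ and $\sum|h|\le Cm\lambda$. By (\ref{eq:scales}), $Q$ varies by $o(1)$ along the path, so each tile that it visits is a cell with
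\[
\mu\le Cu_j^{k-1}e^{-j/2}\le Cc_1^{k-1}.
\]
The absolute increments of the integer coordinates of these tiles sum to at most $Cm$. Hence there are at most $n^CC^m$ possible sequences of tiles, with $C$ independent of $c_1$ for large $n$. By Lemma~\ref{lm:cells}(a), the probability that $E_n$ occurs and that such a path exists for some $j$ is at most $n^C(Cc_1^{k-1})^m$. This tends to zero if $c_1$ is small enough.
\hfill$\Box$

\begin{lemma}
With high probability, $d_\lambda\ge\hat L+c\ve-C\sigma(1+R)$. If $R\to\infty$, then with high probability $d_\lambda\ge\hat L-\sigma BR-o(\sigma)$.
\label{lm:lower}
\end{lemma}

\subparagraph{Proof}
Choose a shortest path with the fewest edges. Any two consecutive edges have total length greater than $\lambda$, since otherwise they could be merged. By Lemma~\ref{lm:upper} with $\theta=0$, the path has length at most $L+n^{-c}$ with high probability. It therefore has $O(1/\lambda)$ edges, and by Lemma~\ref{lm:local} it lies in the patch. Lemma~\ref{lm:chord} gives
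\[
(1-C\delta)\sum|h|+\frac c\lambda\sum\|\Delta\|^2\le L+n^{-c}.
\]
As $\sum|h|\ge\hat L\ge L-C\delta$, the Cauchy-Schwarz inequality yields
\begin{equation}
\sum|h|=L+O(n^{-c}),\qquad\max\|w\|\le C\delta+\sum\|\Delta\|=O(n^{-c}).
\label{eq:tight}
\end{equation}

Set aside the first edge, the last edge, and fewer than $m$ others, and divide the rest into blocks of $m$ consecutive edges. The edges set aside have total length at least the sum of their $|h|$, less $Cm\lambda\delta=o(\sigma)$.

Within a block, let $H=\sum|h|\le Cm\lambda$, and evaluate $b$ and $Q$ at the first vertex. Then
\[
\sum|h|\,\kappa^\top y\le H\left(\sigma b\sqrt Q+C\sum\|\Delta\|+Cm\lambda\delta\right).
\]
For any fixed $c'>0$,
\[
CH\sum\|\Delta\|\le CH\Big(m\sum\|\Delta\|^2\Big)^{1/2}\le\frac{c'}\lambda\sum\|\Delta\|^2+C'Hm^2\lambda^2,
\]
and $m^2\lambda^2=o(\sigma)$ by (\ref{eq:range}). Take $c'$ to be half the constant $c$ in Lemma~\ref{lm:chord}. Because $m\omega^2/\lambda\ge cH\bar\ve$, Lemmas~\ref{lm:chord} and~\ref{lm:chain} show that the block has length at least $H[1+\Psi-o(\sigma)]$, where
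\[
\Psi=c\bar\ve\min\left\{e^{(Q-R^2)/(k-1)},\log n\right\}1\{Q\ge R^2\}-\sigma b\sqrt Q.
\]

If $Q<R^2$, then $\Psi\ge-\sigma bR$; in this case $R>0$ and so $\bar\ve=\sigma$. If $Q\ge R^2$, write $\sqrt Q=R+z$, where $0\le z\le C\sqrt{\log n}$. From $Q-R^2\ge z^2$ we see that half of the first term of $\Psi$ exceeds $\sigma bz-C\sigma$. In either case, $\Psi\ge c\bar\ve-C\sigma(1+R)$. Summing over blocks proves the first assertion.

If $R\to\infty$, use $Q-R^2\ge2Rz$ instead. For large $n$ the first term of $\Psi$ exceeds $\sigma bz$, so $\Psi\ge-\sigma bR$ in every block. By (\ref{eq:riemann}), (\ref{eq:tight}) and the Lipschitz continuity of $b$, the sum of $Hb$ over blocks is $B+O(n^{-c})$. As $R=O(\sqrt{\log n})$, the second assertion follows.
\hfill$\Box$

\subsection{Limits of Shortest Path Distances}
\label{limits}

\begin{theorem}
The following hold in both the RDPG model and the Gaussian model.
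\begin{enumerate}
\item[(i)] Suppose that $\lambda=O(\lambda_*)$ and that $\ve=\sigma(\lambda_*/\lambda)^{2k/(k-1)}\le n^{-c_0}$ for some $c_0>0$. Then $d_\lambda-L=O_P(\ve)$. If also $\lambda/\lambda_*\to0$, then $d_\lambda-L\ge c\ve$ with high probability.
\item[(ii)] If $\lambda/\lambda_*\to\infty$ and $\lambda\le\sqrt\sigma/\log^4n$, then
\[
d_\lambda=d_{\rm or}-\sigma B\sqrt{2k\log(\lambda/\lambda_*)}+o_P(\sigma).
\]
In particular, $(d_\lambda-L)/\sigma+B\sqrt{2k\log(\lambda/\lambda_*)}\Rightarrow N(0,V)$.
\item[(iii)] If $\lambda\to0$ and $\lambda^2/(\sigma\sqrt{\log n})\to\infty$, then
\[
d_\lambda=L-\frac{\lambda^2}{24}\int_0^L\|\ddot\gamma(t)\|^2dt+o_P(\lambda^2).
\]
\end{enumerate}
\label{thm:main}
\end{theorem}

\subparagraph{Proof}
In case (i), $R=O(1)$ and $\sigma=O(\ve)$. Combine (\ref{eq:oracle}), Lemma~\ref{lm:upper} with $\theta=0$, and Lemma~\ref{lm:lower}.

In case (ii), $\bar\ve=\sigma$ and $R\to\infty$, so $R-\sqrt{R^2-\theta}\to0$ for each fixed $\theta$. By Lemmas~\ref{lm:upper} and~\ref{lm:lower} and Markov's inequality, for every $\beta>0$,
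\[
\limsup_{n\to\infty}P\left(|d_\lambda-\hat L+\sigma BR|>\beta\sigma\right)\le C\beta^{-1}e^{-\theta/(k-1)}.
\]
Let $\theta\to\infty$ and apply (\ref{eq:oracle}).

In case (iii), $\delta=o(\lambda^2)$. Fix a small $\beta>0$ and divide $[0,L]$ into equal intervals of length $(1-2\beta+o(1))\lambda$. For each interior division point, consider the points of $\M$ with $t$ within $\beta\lambda/3$ of it and $\|w\|\le\sigma$. This region is expected to contain at least $c\beta n\lambda\sigma^{d-1}\ge c\beta\lambda/\sigma$ latent positions, so with high probability none of the regions is empty. Choosing one vertex from each gives a path from vertex $1$ to vertex $2$ with $(1-3\beta)\lambda\le h\le(1-\beta)\lambda$ and $\|\Delta\|=O(\delta)$. By Lemma~\ref{lm:chord}, its length is at most
\[
L-\frac{(1-3\beta)^2\lambda^2}{24}\int_0^L\|\ddot\gamma\|^2dt+O(\delta+\delta^2/\lambda^2)+o(\lambda^2).
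\]
As $\beta$ is arbitrary, this proves the upper bound.

Lemma~\ref{lm:local} now applies to a shortest path. By Lemma~\ref{lm:chord}, each of its edges has $|h|\le(1+o(1))\lambda$ and length at least $|h|[1-\|\kappa\|^2\lambda^2/24-o(\lambda^2)]$. Hence $\hat L\le\sum|h|\le L+o(1)$, and (\ref{eq:riemann}) with $\phi=\|\kappa\|^2$ gives the lower bound.
\hfill$\Box$

\bigskip

The term in (iii) is the familiar difference between an arc and its chords, which already appears in \cite{BSLT}. Parts (i) and (ii) determine which neighborhood sizes achieve the oracle's rate.

\begin{cor}
Suppose that $\gamma$ is not a straight segment. For an arbitrary nonrandom sequence of radii, $d_\lambda-L=O_P(\sigma)$ if and only if $\lambda\asymp\lambda_*$. In the RDPG model, $d_\lambda$ is therefore root-$n$ consistent if and only if
\[
\lambda\asymp n^{-(k+5-2d)/(4k)}.
\]
\label{cor:iff}
\end{cor}

\subparagraph{Proof}
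Sufficiency is contained in (i). For necessity, recall that $d_\lambda$ is nonincreasing in $\lambda$. If $\lambda/\lambda_*\to\infty$ along a subsequence, apply (ii) to $\min(\lambda,\sqrt\sigma/\log^4n)$ to see that $(d_\lambda-L)/\sigma\to-\infty$ in probability. If $\lambda/\lambda_*\to0$ along a subsequence, apply (i) to $\max(\lambda,\lambda_*/\log n)$ to see that $(d_\lambda-L)/\sigma\to+\infty$ in probability.
\hfill$\Box$

\bigskip

The random term in (ii) is the same for every radius, and the unknown constant $B$ multiplies a known function of the radius. It can therefore be eliminated.

\begin{cor}
Let $\lambda_1=\lambda_*\log n$, $\lambda_2=\lambda_*\log^4n$, and $\hat d=2d_{\lambda_1}-d_{\lambda_2}$. Then
\[
\hat d=d_{\rm or}+o_P(\sigma)\qquad\mbox{and}\qquad(\hat d-L)/\sigma\Rightarrow N(0,V).
\]
\label{cor:extrap}
\end{cor}

\subparagraph{Proof}
Both radii satisfy the conditions of (ii), and the bias term at $\lambda_2$ is twice the bias term at $\lambda_1$.
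\hfill$\Box$

\bigskip

In the RDPG model these radii depend only on $n$, $k$ and $d$. For curves in that model, Theorem~\ref{thm:main} also bears on two pieces of guidance in \cite{TGTP}. First, neighborhoods need not be larger than the noise. Part (i) gives consistency for $\lambda=n^{-(k+1)/(2k)+c}$, which is $o(\sigma)$ for small $c$. Second, the smallest radius that connects the graph can be a poor choice. With high probability that radius is at most $3\delta$. If $k\ge4$, then (i) and monotonicity show that its error is at least $c(n\log^kn)^{-1/(k-1)}$, which exceeds $n^{-1/2}$ by a power of $n$.

\section{Raw Stress Embedding Analysis}
\label{embed}

For the remainder we consider the RDPG model on an arc. We now let $\gamma$ parametrize the whole arc at unit speed, write $x_i=\gamma(t_i)$, and regard $\nu$ as a distribution for $t$. The vertices of interest have $t_i=t^*+O(\sigma)$ for a fixed interior point $t^*$. Write $\tau=\dot\gamma(t^*)$. For $1$-sample problems we add a further vertex of interest, labeled $0$, with $\hat x_0=\gamma(t^*)$. As in \cite{TGTP}, this presumes that the rotation $W_n$ is known.

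We embed {\em all}\/ vertices in $\Re$, the scheme whose analysis was deferred in \cite{TGTP}. Consistency results for that scheme appear in \cite{TP24}; we need accuracy $o_P(\sigma)$. Write $d_{ij}=d_\lambda(i,j)$. The raw stress of a configuration $Z$ is $\sum_{i<j}(|Z_i-Z_j|-d_{ij})^2$, and its {\em Guttman transform}\/ is
\[
(\Gamma Z)_i=\mathop{\rm ave}_l\ \mbox{sign}(Z_i-Z_l)\,d_{il},
\]
where the average is over all vertices. A centered minimizer of raw stress satisfies $\Gamma Z=Z$; see \cite{deLeeuw} and \cite[Lemma 2]{TGTP}. We measure errors of ordering by
\[
\iota(Z)=\max\{t_j-t_i:Z_j\le Z_i\}.
\]

\begin{theorem}
Consider either of the following cases.
\begin{enumerate}
\item[(a)] The radius satisfies $\sigma\log^2n\le\lambda\le1/\log n$, and $\hat Z$ is a global minimizer of raw stress, reflected if necessary. Set $g=\tau$.
\item[(b)] The radius is fixed and exceeds the Euclidean diameter of $\M$, and $\dot\gamma(t)^\top[\gamma(t)-\gamma(t')]/(t-t')>0$ for all $t\ne t'$. The configuration $\hat Z$ results from one or more Guttman transforms of a configuration for which $\iota=O(\delta)$ with high probability. Set
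\[
g=\int\mbox{\rm sign}(t^*-t)\frac{\gamma(t^*)-\gamma(t)}{\|\gamma(t^*)-\gamma(t)\|}\,\nu(dt).
\]
\end{enumerate}
Then $\hat Z_i-\hat Z_j=g^\top(\hat x_i-\hat x_j)+o_P(\sigma)$ for all vertices of interest $i$ and $j$.
\label{thm:embed}
\end{theorem}

\subparagraph{Proof}
With high probability, every interval of length $\beta\ge\delta$ contains between $1$ and $Cn\beta$ of the $t_l$. In both cases we then have
\[
c|t_i-t_j|-2\delta\le d_{ij}\le C(|t_i-t_j|+\delta).
\]
In case (a), $d_{ij}=|t_i-t_j|+o(1)$ uniformly. The upper bound follows by taking steps of length about $\lambda/2$ along the curve, and the lower bound by projecting paths onto the curve.

{\em Monotonicity.} We claim that
\begin{equation}
d_{jl}-d_{il}\ge c(t_j-t_i)-C\delta\qquad\mbox{whenever }t_l\le t_i\le t_j,
\label{eq:mono}
\end{equation}
and likewise with the orientation reversed. In case (b), this follows from the assumption on chords and compactness. In case (a), a shortest path from $l$ to $j$ has an edge $(p,q)$ with $t_p\le t_i\le t_q$. On short arcs, chord length increases at rate at least $1/2$, so
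\begin{equation}
\|\hat x_p-\hat x_i\|\le\|\hat x_p-\hat x_q\|-(t_q-t_i)/2+4\delta.
\label{eq:reroute}
\end{equation}
If $t_q-t_i\ge8\delta$, then $p$ is adjacent to $i$. Otherwise $q$ is joined to $i$ by an edge of length at most $10\delta$. Either way, $d_{il}\le d_{ql}-(t_q-t_i)/2+14\delta$. As $d_{jl}=d_{ql}+d_{qj}\ge d_{ql}+c|t_j-t_q|-2\delta$, we obtain (\ref{eq:mono}).

{\em Ordering.} Let $\Gamma t$ be the Guttman transform of the true parameters. Applying (\ref{eq:mono}) to the vertices outside $[t_i,t_j]$ and the triangle inequality to the others gives $(\Gamma t)_j-(\Gamma t)_i\ge c(t_j-t_i)-C\delta$ for $t_i\le t_j$. For any $Z$, the signs in $(\Gamma Z)_i$ and $(\Gamma t)_i$ differ only when $|t_l-t_i|\le\iota(Z)$. Therefore
\begin{equation}
\max_i|(\Gamma Z)_i-(\Gamma t)_i|\le C(\iota(Z)+\delta)^2,\qquad
\iota(\Gamma Z)\le C\delta+C(\iota(Z)+\delta)^2.
\label{eq:iota}
\end{equation}
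In case (b), it follows that $\iota=O(\delta)$ uniformly over all iterates.

In case (a), take $\hat Z$ centered. It is bounded because $\hat Z=\Gamma\hat Z$. Its raw stress is at most that of $t$, which is $o(n^2)$, so $|\hat Z_i-\hat Z_j|-|t_i-t_j|\to0$ in mean square. Double centering the squared distances shows that, after a possible reflection, $\hat Z_i-(t_i-\bar t)\to0$ in mean square.

Each $\hat Z_i+\bar t$ minimizes the average over $l\ne i$ of $(|z-\bar t-\hat Z_l|-d_{il})^2$. Uniformly in $i$ and in bounded $z$, this average equals
\[
\int\left(|z-t|-|t_i-t|\right)^2\nu(dt)+o_P(1).
\]
The integral is continuous in $(z,t_i)$ and vanishes only when $z=t_i$. Thus the convergence is uniform, and $\iota(\hat Z)=o_P(1)$. Now (\ref{eq:iota}) and $\hat Z=\Gamma\hat Z$ give $\iota(\hat Z)=O(\delta)$ with high probability.

In both cases, since $\delta^2=o(\sigma)$, the vertices of interest satisfy
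\begin{equation}
\hat Z_i-\hat Z_j=\mathop{\rm ave}_l\ \mbox{sign}(t^*-t_l)(d_{il}-d_{jl})+o_P(\sigma).
\label{eq:diff}
\end{equation}

{\em Linearization.} Every term in (\ref{eq:diff}) is bounded by $d_{ij}=O_P(\sigma)$. It therefore suffices to consider $|t_l-t^*|\ge\beta$ for an arbitrarily small fixed $\beta$. In case (b), $d_{il}=\|\hat x_i-\hat x_l\|$, and the theorem follows from Taylor's theorem and the law of large numbers.

In case (a), suppose that $t_l\ge t^*+\beta$ and set $\rho=\sigma\log^{3/2}n$. On a shortest path from $i$ to $l$, let $q$ be the first vertex with $t_q\ge t^*+\rho$, and let $p$ be its predecessor. We claim that
\begin{equation}
d_{jq}\le\|\hat x_j-\hat x_q\|+o(\sigma).
\label{eq:straight}
\end{equation}
This is clear if $j$ and $q$ are adjacent. Otherwise $t_q-t^*\ge\lambda/2$, and we choose a vertex $p'$ with $t_{p'}-t^*\in[2\rho,3\rho]$. It is adjacent to $j$. By the argument for (\ref{eq:reroute}), it is closer to $q$ than $p$ is, so it is adjacent to $q$. The edges $(j,p')$ and $(p',q)$ both make angles $O(\delta/\rho+\lambda)$ with $\tau$. The detour through $p'$ therefore costs $O(\delta^2/\rho+\rho\lambda^2)=o(\sigma)$, proving (\ref{eq:straight}).

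Since $d_{il}\ge\|\hat x_i-\hat x_q\|+d_{ql}$, we conclude that
\[
d_{jl}-d_{il}\le\|\hat x_j-\hat x_q\|-\|\hat x_i-\hat x_q\|+o(\sigma)=\tau^\top(\hat x_i-\hat x_j)+o_P(\sigma),
\]
uniformly in $l$. Interchanging $i$ and $j$ gives the reverse inequality. The case $t_l\le t^*-\beta$ is symmetric, and substitution in (\ref{eq:diff}) completes the proof.
\hfill$\Box$

\section{Local Power of Restricted Tests}
\label{power}

In the $1$-sample problem, $s$ vertices share the latent position $\gamma(t^*+h/\sqrt n)$ and we test $H_0:h=0$. The learnt statistic of \cite{TGTP} is $\hat T_1=|\bar Z-\hat Z_0|$, where $\bar Z$ is the mean embedded position of these vertices. The oracle statistic $T_1$ used in their simulation replaces each $\hat Z_i$ by the arc length parameter of $\pi\hat x_i$. In the $2$-sample problem, $s_1$ vertices lie at $\gamma(t^*)$, $s_2$ vertices lie at $\gamma(t^*+h/\sqrt n)$, and the statistics are absolute differences of group means. In that case, set $s=s_1s_2/(s_1+s_2)$. Each test rejects when its statistic exceeds its $1-\alpha$ quantile under $h=0$.

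\begin{theorem}
For $g\ne0$, define the efficacy
\[
e(g)=\frac{(g^\top\tau)^2}{g^\top\Sigma(\gamma(t^*))\,g}.
\]
In either case of Theorem~\ref{thm:embed}, the power of $\hat T_1$ converges to
\[
P\left(\left|N(0,1)+h\sqrt{s\,e(g)}\right|>z_{1-\alpha/2}\right),
\]
where $z_{1-\alpha/2}$ is the standard normal quantile. The power of $T_1$ converges to the same expression with $g=\tau$.
\label{thm:power}
\end{theorem}

\subparagraph{Proof}
By Theorem~\ref{thm:embed} and the asymptotic normality of the $\hat x_i$, the signed version of $\sqrt n\,\hat T_1$ converges in distribution to $N(hg^\top\tau,\ g^\top\Sigma g/s)$. The parameter of $\pi\hat x_i$ is $t^*+\tau^\top(\hat x_i-\gamma(t^*))+o_P(\sigma)$, which gives the corresponding limit for $T_1$. The null quantiles converge because the limiting distribution functions are continuous and strictly increasing on $(0,\infty)$.
\hfill$\Box$

\bigskip

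In case (a), the learnt test has exactly the oracle's local power, even at radii for which Corollary~\ref{cor:iff} rules out root-$n$ estimation of long distances. Nearby vertices share the same bias, which cancels. In case (b), Isomap projects the noise onto an average chord instead of the tangent. When the noise is anisotropic, that can be the better direction.

\subparagraph{Example 1 (continued)}
Set $z=2u-1$. In the orthonormal basis $(1,1,1)/\sqrt3$, $(1,0,-1)/\sqrt2$, $(1,-2,1)/\sqrt6$,
\[
\psi=\left(\frac1{\sqrt3},\ \frac z{\sqrt2},\ \frac{3z^2-1}{2\sqrt6}\right),\qquad G=\mbox{diag}\left(\frac13,\frac16,\frac1{30}\right).
\]
The curve is a parabola in the last two coordinates. Its tangent has slope $\sqrt3z$, and its chords have slopes $\sqrt3(z+z')/2$. The condition on chords in case (b) holds because $1+3z(z+z')/2\ge5/8$. The leading principal component is proportional to $z$, so initialization by classical multidimensional scaling has $\iota=O(\delta)$ with high probability.

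The null position in \cite{TGTP} is $u=0.3$, i.e., $z=-0.4$. Its edge probability with the point indexed by $z$ is $0.355-0.2z-0.065z^2$. Integrating polynomials gives
\[
\Sigma_{22}\doteq1.151,\qquad\Sigma_{23}\doteq-0.556,\qquad\Sigma_{33}\doteq5.890.
\]
The slope of $\tau$ is $-0.4\sqrt3\doteq-0.693$. The chord slopes are uniform on $[a_0,a_1]=[-0.7\sqrt3,\,0.3\sqrt3]$, so the slope of $g$ is
\[
\frac{\sqrt{1+a_1^2}-\sqrt{1+a_0^2}}{\sinh^{-1}a_1-\sinh^{-1}a_0}\doteq-0.292.
\]
Thus $g$ puts less weight on the noisy third coordinate, and
\[
e(\tau)\doteq0.312,\qquad e(g)\doteq0.494.
\]
The asymptotic efficiency of the learnt test relative to the oracle test is about $1.58$.

For $s=5$, $n=1005$, $\alpha=0.05$ and the alternative $u=0.35$, Theorem~\ref{thm:power} suggests powers of about $0.91$ for $T_1$ and $0.98$ for $\hat T_1$. The simulated powers in \cite{TGTP} were $0.807$ and $0.960$. That simulation used $\lambda=1$, which joins the null position directly to about $95\%$ of the latent positions. It is close to case (b), but not an instance of it. Its authors tentatively attributed the result to finite-sample bias in the spectral embedding. Our calculation shows that an advantage of this kind arises without any bias and persists as $n\to\infty$.
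\hfill$\Box$

\section{Discussion}
\label{discuss}

Isomap can match an oracle that knows the manifold at the scale of the estimation error, but the conditions depend on the task. For comparing nearby communities on a curve, a wide range of radii gives the oracle's local power. For estimating the distance between separated vertices, only radii of order $\lambda_*$ give the oracle's rate, and the extrapolation in Corollary~\ref{cor:extrap} gives its limit law. The expansions involve logarithms, so they may require large $n$ to be numerically accurate.

Several questions remain. We have found the order of the error when $\lambda=O(\lambda_*)$, but not its constant, which should involve the time constant of a first passage percolation model. Between the ranges of parts (ii) and (iii) of Theorem~\ref{thm:main} lies a window of polylogarithmic width in which we give no expansion. The theorem also concerns a fixed pair of vertices, rather than the largest error over all pairs.

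Our assumption $n\sigma^d\ge1$ restricts dense RDPGs to $d\le2$; in higher dimensions the spacing of the latent positions exceeds their estimation error. Sparse graphs have larger errors and so should admit larger $d$, as in the Gaussian model. Extending Lemma~\ref{lm:cells} to them would in general require a finer approximation than Theorem~\ref{thm:lin}.

\end{document}
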